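# Sharp Relaxation Criteria for Stochastic Bregman Iterations: Super-Relaxations in UMD Spaces and Banach Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. state that stochastic half-space iterations satisfy a Bregman–Fejér inequality, and tolerate relaxations larger than 2, for every Legendre function with surjective gradient on a separable reflexive Banach space. That statement is false. We replace it with necessary and sufficient conditions on the law of the relaxation $\lambda$, for three step rules that coincide in Hilbert space.

(i) The original step is Bregman–Fejér in the mean exactly when $E\lambda^2\le 2\sigma E\lambda$, where $\sigma$ is the strong convexity modulus. (ii) A recalibrated step has this property exactly when $E[\lambda(2-\lambda)]\ge0$, for every such Legendre function. (iii) Exact Bregman projections can be super-relaxed exactly when the Bregman distance is comparable to its reverse.

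We construct a function with the last property on every separable UMD space, and show that a separable Banach lattice carries one if and only if it is superreflexive. A bounded law that violates a criterion produces unbounded runs on the square of the space. For $L^p$ and the Schatten classes, the projection criterion reduces to a scalar inequality.

## 1 Introduction

Many stochastic algorithms move the current iterate toward a random half-space that approximates the solution set from outside. In Hilbert space, Combettes and Madariaga [2] showed that the move may be multiplied by an independent relaxation $\lambda_n$ that sometimes exceeds 2, provided $E[\lambda_n(2-\lambda_n)]\ge0$. Theorems 3.1 and 3.3 of Zhang et al. [1] assert an extension to Banach–Bregman geometry for the update

$$\nabla\phi(G_{n+1})=\nabla\phi(G_n)-\lambda_n\frac{(\langle G_n,u_n^*\rangle-\eta_n)_+}{\|u_n^*\|_*^2}\,u_n^*. \tag{1}$$

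The extension fails as stated. Take $X=\mathbb R$, $\phi(x)=x^2/8$, $Z=\{0\}$, $u_n^*=\operatorname{sgn}G_n$, $\eta_n=0$ and $\lambda_n=1$. All the hypotheses hold, yet $G_{n+1}=-3G_n$. Rescaling $\phi$ repairs this example, but we show that on $\ell^p$ with $p>2$ no choice of $\phi$ makes (1) Bregman–Fejér for all half-spaces. This paper determines which relaxations a Bregman geometry allows.

**Contributions.**

- **A convergence theorem with a converse.** One condition on the relaxation law yields the Fejér inequality and its consequences (Theorem 3.1). If a bounded law violates it, boundedness fails on $X\oplus X$ (Theorem 3.2). For (1), a strict form of the condition upgrades the $L^1$ convergence stated in [1, 2] to $L^2$ convergence.
- **Exact admissible laws.** We identify the condition for three step rules (Theorem 3.3). One rule restores the factor $\lambda(2-\lambda)$ in the full generality sought in [1].
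- **Super-relaxed projections beyond Hilbert space.** Suitable Legendre functions exist on all separable UMD spaces and superreflexive lattices, and only on superreflexive spaces (Theorem 3.4).

## 2 Related Work

### 2.1 Stochastic Fejér and Bregman monotonicity

Bregman monotone sequences are studied in [3], and stochastic quasi-Fejér sequences in [2, 5]. Kostic and Salzo [6] treat unrelaxed random Bregman projections in finite dimensions. Our passage from a one-step inequality to convergence follows these works and the Robbins–Siegmund theorem [22].

### 2.2 Relaxed Bregman steps

For strongly convex functions, exact projections and explicit steps of type (1) are analyzed in [7, 8]. The sufficiency half of Theorem 3.3(i) is the usual descent estimate for such steps, averaged over $\lambda$. Under-relaxation is classical [9, §6.8]. Thibault et al. [10] over-relax entropic projections adaptively so that a Bregman distance keeps decreasing. Theirs is the closest precedent for our calibrated step.

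### 2.3 Symmetry of Bregman distances

The symmetry coefficient comes from Bauschke, Bolte and Teboulle [11]. It is positive for $\|\cdot\|_p^p$ by Kindermann [12], and it is studied for homogeneous functions in [13]. Its connection with doubling and engulfing properties is familiar in Monge–Ampère theory [14].

### 2.4 Position relative to prior work

To our knowledge, the necessity results, the calibrated rule, the criteria for super-relaxed projections and Theorem 3.4 are new. Deriving a convex function from a martingale inequality goes back to Pisier [15]. Our construction also uses the forward–backward martingale decomposition of Lyons and Zheng [16], which was applied to Banach spaces in [17].

## 3 Main Results

The standing assumptions are those of [1] and are listed in Appendix A. A *kernel* is a Legendre function $\phi$ whose gradient maps $\mathcal U=\operatorname{int}\operatorname{dom}\phi$ onto $X^*$. Write $D=D_\phi$ and $D^*=D_{\phi^*}$, and set

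$$\sigma_\phi=\inf_{x\in\mathcal U,\ y\ne x}\frac{2D(y,x)}{\|y-x\|^2},\qquad \alpha_\phi=\inf_{x,y\in\mathcal U,\ x\neq y}\frac{D(x,y)}{D(y,x)}\in[0,1].$$

A kernel is *regular* if $\nabla\phi^*$ is bounded on bounded sets and, for $z\in\mathcal U$, $D(z,x_n)\to0$ implies $x_n\to z$. This holds if $\sigma_\phi>0$, if $\alpha_\phi>0$, or if $\dim X<\infty$ (Lemma A.2). Proofs are in Appendix B.

### 3.1 Stochastic Iteration with Three Step Rules

A *cut* $c=(x,u,\eta)$ consists of a point $x\in\mathcal U$ and a half-space $H=\{\langle\cdot,u\rangle\le\eta\}$ that meets $\mathcal U$, with residual $r=\langle x,u\rangle-\eta>0$. With $\xi=\nabla\phi(x)$, its *gain* is

$$\Gamma_c(t)=tr-D^*(\xi-tu,\xi).$$

By Lemma A.1, $\Gamma_c$ has a unique maximizer $T_c>0$. The point $\nabla\phi^*(\xi-T_cu)$ is the Bregman projection $\Pi_Hx$, and the maximum is $\Theta_c=D(\Pi_Hx,x)$. We consider three steps $t_c(\lambda)$.

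- **(N) Normalized:** $t_c(\lambda)=\lambda r/\|u\|_*^2$. This is (1).
- **(P) Projection:** $t_c(\lambda)=\lambda T_c$. The new dual point is $(1-\lambda)\nabla\phi(x)+\lambda\nabla\phi(\Pi_Hx)$.
- **(C) Calibrated:** $t_c(\lambda)$ is the unique $t$ with $\Gamma_c(t)=\lambda(2-\lambda)\Theta_c$ and $\operatorname{sgn}(t-T_c)=\operatorname{sgn}(\lambda-1)$.

The rules coincide for $\phi=\frac12\|\cdot\|^2$ on a Hilbert space.

**Definition 3.1 (Admissible law).** A law $\mu$ on $(0,\infty)$ with finite mean is *admissible* for a kernel and a rule if

$$\gamma_\mu(c):=\int\Gamma_c(t_c(\lambda))\,\mu(d\lambda)\ge0\quad\text{for every cut }c.$$

**Algorithm 1.** Fix a rule and a filtration $(\mathcal X_n)$ to which the iterates are adapted. Start from $G_0\in\mathcal U$ with $ED(z,G_0)<\infty$ for $z\in Z$. For $n=0,1,\dots$:

1. Sample $(u_n^*,\eta_n)$ such that $H_n=\{\langle\cdot,u_n^*\rangle\le\eta_n\}$ meets $\mathcal U$. For (N), this requirement may be dropped.
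2. Sample $\lambda_n\sim\mu_n$ independently of $\mathcal X_n\vee\sigma(u_n^*,\eta_n)$.
3. If $G_n\in H_n$ or $u_n^*=0$, put $t_n=\gamma_n=0$. Otherwise put $t_n=t_c(\lambda_n)$ and $\gamma_n=\gamma_{\mu_n}(c)$, where $c=(G_n,u_n^*,\eta_n)$.
4. Set $\nabla\phi(G_{n+1})=\nabla\phi(G_n)-t_nu_n^*$.

For each $z\in Z$, the variable $W_n(z)=t_n(\langle z,u_n^*\rangle-\eta_n)$ must have an integrable positive part and satisfy
$$E[W_n(z)\mid\mathcal X_n]\le Y_n(z),$$
where $Y_n(z)\ge0$ is integrable and $\mathcal X_n$-measurable.

For (N), this is the outer approximation condition of [1], with the tolerance multiplied by $E\lambda_n$. For every rule it holds with $Y_n=0$ when $Z\subset H_n$.

**Theorem 3.1 (Bregman–Fejér inequality and convergence).** Suppose that every $\mu_n$ is admissible.

(i) For all $n$ and $z\in Z$,
$$E[D(z,G_{n+1})\mid\mathcal X_n]\le D(z,G_n)-E[\gamma_n\mid\mathcal X_n]+Y_n(z)\quad\text{a.s.}$$

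(ii) Suppose $\sum_nY_n(z)<\infty$ a.s. for each $z\in Z$. Then, almost surely, $(\nabla\phi(G_n))$ is bounded, $\sum_nE[\gamma_n\mid\mathcal X_n]<\infty$, and $D(z,G_n)$ converges for all $z\in Z$ simultaneously.

(iii) Suppose in addition that $\phi$ is regular. Then, almost surely:

- (a) $(G_n)$ is bounded;
- (b) if it has a strong cluster point in $Z$, it converges strongly to that point;
- (c) if all its weak cluster points lie in $Z$, it converges weakly, provided $Z$ is a singleton or $\nabla\phi$ is weakly sequentially continuous on $\mathcal U$.

(iv) For rule (N), suppose that $E\lambda_n^2\le2\theta\sigma_\phi E\lambda_n$ for some $\theta<1$ and all $n$, and that $\sum_nEY_n(z)<\infty$ for some $z\in Z$. Then $E\sup_nD(z,G_n)<\infty$. In particular, almost sure strong convergence implies strong convergence in $L^2$.

The next result shows that admissibility is needed for boundedness itself.

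**Theorem 3.2 (Necessity).** Fix a rule and a law $\mu$ with bounded support. Let $\Phi(x,x')=\phi(x)+\phi(x')$ on $X\oplus_2X$.

(i) If $\mu$ is admissible for $\phi$, it is admissible for $\Phi$.

(ii) Otherwise, for every $\varepsilon>0$ there is a run of Algorithm 1 for $\Phi$, with i.i.d. relaxations of law $\mu$, a singleton $Z=\{z\}\subset H_n$ and $Y_n=0$, such that
$$P\Big(\sup_nD_\Phi(z,G_n)=\infty\Big)\ge1-\varepsilon .$$

### 3.2 Admissible Relaxations

**Theorem 3.3 (Exact criteria).** Let $\lambda\sim\mu$ have finite mean.

(i) The law $\mu$ is admissible for (N) if and only if $E\lambda^2\le2\sigma_\phi E\lambda$. In that case
$$\gamma_\mu(c)\ge\Big(E\lambda-\frac{E\lambda^2}{2\sigma_\phi}\Big)\frac{r^2}{\|u\|_*^2}.$$
On $\ell^p$ with $2<p<\infty$, no law is admissible for (N), whatever the kernel.

(ii) For every kernel, $\mu$ is admissible for (C) if and only if $E[\lambda(2-\lambda)]\ge0$. Moreover $\gamma_\mu(c)=E[\lambda(2-\lambda)]\,\Theta_c$.

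(iii) The law $\mu$ is admissible for (P) if and only if
$$E\,\phi^*(\xi+\lambda v)\le\phi^*(\xi)+E\lambda\,\langle\nabla\phi^*(\xi+v),v\rangle\qquad\text{for all }\xi,v\in X^*. \tag{2}$$

(iv) For (P), the following are equivalent:

- (a) some admissible law gives positive mass to $(1,\infty)$;
- (b) some admissible law has unbounded support;
- (c) $\alpha_\phi>0$.

If $\alpha=\alpha_\phi>0$ and
$$\kappa(\mu):=E\lambda-\frac{E\max\{\lambda^{1+\alpha},\lambda^{1+1/\alpha}\}}{1+\alpha}\ge0, \tag{3}$$
then $\mu$ is admissible and $\gamma_\mu(c)\ge\kappa(\mu)\Theta_c$.

(v) Every law with $E[\lambda(2-\lambda)]\ge0$ is admissible for (P) if and only if $\alpha_\phi=1$.

### 3.3 Spaces with Super-Relaxed Projections

By Theorem 3.3(iv), a space allows super-relaxed Bregman projections exactly when it carries a kernel with $\alpha_\phi>0$.

**Theorem 3.4 (Existence of kernels).**

(i) If $X$ has a kernel with $\alpha_\phi>0$, then $X$ is superreflexive.

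(ii) Let $X$ be a UMD space of cotype $q\in[2,\infty)$, and let $\beta$ be its UMD constant in $L^q$. Then there is a kernel $\phi:X\to\mathbb R$ with
$$\alpha_\phi\ge\frac1{6\beta^3},\qquad D(y,x)\ge\|y-x\|^q .$$

(iii) A Banach lattice has a kernel with $\alpha_\phi>0$ if and only if it is superreflexive. If $X$ and $X^*$ are $p$-convex with constant one, where $1<p\le2$, then $\phi=\frac12\|\cdot\|^2$ satisfies $\alpha_\phi\ge(p-1)/24$.

Every UMD space has finite cotype. Part (ii) therefore covers the separable Lebesgue, Sobolev and noncommutative $L^p$ spaces with $1<p<\infty$.

## 4 Algorithmic Analysis

For random Bregman projections, the cluster point hypothesis of Theorem 3.1 can be verified.

**Theorem 4.1 (Super-relaxed random projections).** Let $\phi:X\to\mathbb R$ be a kernel with $\alpha_\phi>0$. Let $Z=\bigcap_kC_k\ne\varnothing$, where the $C_k$ are countably many closed convex sets. Let $(k_n)$ be i.i.d. with $P(k_n=k)>0$ for every $k$. Let $(\lambda_n)$ be i.i.d. with law $\mu$, independent of $(k_n)$, with $\kappa(\mu)>0$. Fix $G_0\in X$ and iterate
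$$\nabla\phi(G_{n+1})=(1-\lambda_n)\nabla\phi(G_n)+\lambda_n\nabla\phi(\Pi_{C_{k_n}}G_n).$$
Then, almost surely, $(G_n)$ is bounded and all its weak cluster points lie in $Z$. For $X=\ell^p$ and $\phi=\|\cdot\|_p^p/p$ with $1<p<\infty$, it converges weakly a.s. to a point of $Z$.

## 5 Applications

### 5.1 Lebesgue Spaces and Schatten Classes

**Theorem 5.1 (Scalar criterion).** Let $1<p<\infty$ and $q=p/(p-1)$. Let $X$ be $\ell^p$, $L^p[0,1]$ or the Schatten class $S_p$, with $\phi=\|\cdot\|^p/p$. Then $\mu$ is admissible for (P) if and only if
$$E|s+\lambda|^q\le|s|^q+q\,E\lambda\,|s+1|^{q-1}\operatorname{sgn}(s+1)\qquad\text{for all }s\in\mathbb R. \tag{4}$$
On $\ell^p$ and $L^p[0,1]$, a law with bounded support satisfies (4) if and only if every run with that law and summable tolerances is a.s. bounded.

For example, take $p=4/3$, and put $m_k=E\lambda^k$, $A=2m_1-m_2$, $B=3m_1-m_3$ and $C=4m_1-m_4$. Then (4) reads $6As^2+4Bs+C\ge0$ for all $s$, that is,
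$$A\ge0,\qquad C\ge0,\qquad 2B^2\le3AC .$$
A constant relaxation is admissible exactly when $\lambda\le\frac12\big(3+\sqrt3-\sqrt{2\sqrt3}\big)\approx1.435$. Thus $\lambda=3/2$ can diverge in $\ell^{4/3}$, while the super-relaxation law $0.99\,\delta_1+0.01\,\delta_3$ is admissible.

### 5.2 Entropy Geometry

For $\phi(x)=\sum_ix_i\log x_i$ on the positive orthant, $\sigma_\phi=\alpha_\phi=0$. No law is admissible for (N), and no law charging $(1,\infty)$ is admissible for (P). Rule (C) allows every law with $E[\lambda(2-\lambda)]\ge0$.

## 6 Conclusion and Outlook

The Hilbert condition $E[\lambda(2-\lambda)]\ge0$ splits into three conditions in Bregman geometry. The normalized step needs strong convexity. Over-relaxed projections need approximate symmetry. The calibrated step needs neither.

**Outlook.** We do not decide whether every superreflexive space has a kernel with $\alpha_\phi>0$. Theorem 3.1(iii)(c) keeps a customary extra hypothesis for weak convergence, as in [3]. We do not claim the norm inequality of [1, Theorem 3.1(iv)], nor that super-relaxation accelerates convergence.

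## Appendix A: Notation and Preliminaries

### A.1 Notation

We write $D_\phi(y,x)=\phi(y)-\phi(x)-\langle y-x,\nabla\phi(x)\rangle$. For a kernel, $\phi^*$ is finite, continuous, strictly convex and Gâteaux differentiable, and $\nabla\phi^*=(\nabla\phi)^{-1}$ [4]. Both gradients are norm-to-weak continuous, hence Borel. The function $\phi$ is locally Lipschitz on $\mathcal U$, and finite-dimensional restrictions of $\phi^*$ are $C^1$.

For $x,z\in\mathcal U$ and $\xi=\nabla\phi(x)$,
$$D(z,x)=\phi(z)+\phi^*(\xi)-\langle z,\xi\rangle=D^*(\xi,\nabla\phi(z)). \tag{5}$$
If $\phi\le M$ on the ball $B(z,\rho)$, this gives
$$D(z,x)\ge\rho\|\xi\|_*+\phi(z)-M. \tag{6}$$
The functions $h\mapsto D(x+h,x)$ and $v\mapsto D^*(\xi+v,\xi)$ are conjugate to each other. Hence, for $\sigma>0$,
$$\sigma_\phi\ge\sigma\iff D^*(\xi+v,\xi)\le\frac{\|v\|_*^2}{2\sigma}\ \text{ for all }\xi,v. \tag{7}$$

### A.2 Preliminary Results

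**Lemma A.1 (One-step identity).** Let $c=(x,u,\eta)$ be a cut and $x_t=\nabla\phi^*(\xi-tu)$. For $z\in\operatorname{dom}\phi$,
$$D(z,x_t)=D(z,x)-\Gamma_c(t)+t(\langle z,u\rangle-\eta). \tag{8}$$
The gain is strictly concave, tends to $-\infty$ as $t\to\infty$, and has a unique maximizer $T>0$. Moreover $\langle x_T,u\rangle=\eta$, $x_T=\Pi_Hx$ and $\Gamma_c(T)=D(x_T,x)$. Identity (8) holds even if $H$ misses $\mathcal U$.

**Lemma A.2 (Growth and regularity).** Suppose $\alpha=\alpha_\phi>0$, and let $\psi(s)=D^*(\xi+sv,\xi)$. Then
$$(1+\alpha)\psi(1)\le\psi'(1),\qquad \psi(s)\le\max\{s^{1+\alpha},s^{1+1/\alpha}\}\,\psi(1)\quad(s>0). \tag{9}$$
For each $R$ there is a nondecreasing function $\delta_R$, positive on $(0,\infty)$, such that
$$D(y,x)\ge\delta_R(\|y-x\|)\quad\text{whenever }\|\nabla\phi(x)\|_*\le R. \tag{10}$$
A kernel is regular if $\alpha_\phi>0$, if $\sigma_\phi>0$, or if $\dim X<\infty$.

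We also use three standard inequalities in a UMD space of cotype $q$. Here $(\epsilon_k)$ are independent signs, independent of everything else, and $\|\cdot\|_q$ is the norm of $L^q(\Omega;X)$.

- **UMD.** For martingale differences $(d_k)$, $\ \beta^{-1}\|\sum d_k\|_q\le\|\sum\epsilon_kd_k\|_q\le\beta\|\sum d_k\|_q$.
- **Stein–Bourgain** [18, Theorem 4.2.23]. For a filtration $(\mathcal F_k)$, $\ \|\sum\epsilon_kE[f_k\mid\mathcal F_k]\|_q\le\beta\|\sum\epsilon_kf_k\|_q$.
- **Cotype.** $\sum\|x_k\|^q\le C_q^q\,E\|\sum\epsilon_kx_k\|^q$.

### A.3 Standing Assumptions

The space $X\neq\{0\}$ is real, separable and reflexive, $\phi$ is a kernel, and $Z\subset\mathcal U$ is nonempty and closed. The inclusion $Z\subset\mathcal U$ is also assumed in the proofs of [1].

## Appendix B: Proofs

The proof of Theorem 3.3 uses only the two lemmas, so we may invoke it in the proofs of Theorems 3.1 and 3.2.

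### B.1 Proof of Lemma A.1 (One-step identity)

We have $\Gamma_c(t)=\phi^*(\xi)-\phi^*(\xi-tu)-t\eta$. This gives strict concavity and, with (5), identity (8). Also $\Gamma_c'(t)=\langle x_t,u\rangle-\eta$, so $\Gamma_c'(0)=r>0$.

Since $\mathcal U$ is open, some $z\in\mathcal U$ has $\langle z,u\rangle<\eta$. For this $z$, identity (8) and $D\ge0$ force $\Gamma_c(t)\to-\infty$. Thus $T$ exists, and $\langle x_T,u\rangle=\eta$.

For $z\in H$, (8) gives $D(z,x)\ge\Gamma_c(T)$, with equality at $z=x_T$. ∎

### B.2 Proof of Lemma A.2 (Growth and regularity)

By (5), $D^*$ has the same symmetry coefficient as $D$. Since $s\psi'(s)-\psi(s)=D^*(\xi,\xi+sv)$,
$$(1+\alpha)\psi(s)\le s\psi'(s)\le(1+1/\alpha)\psi(s).$$
Integrating $\psi'/\psi$ proves (9).

The function $D^*(\cdot,0)$ is bounded near $0$, so by (9) it is bounded on bounded sets. The same then holds for $\phi^*$ and $\nabla\phi^*$. By (9) again, $D^*(\xi+v,\xi)\le C_R\|v\|_*^{1+\alpha}$ for $\|\xi\|_*\le R$ and $\|v\|_*\le1$. Conjugation gives (10) with $\delta_R(a)=\sup_{0\le s\le1}(as-C_Rs^{1+\alpha})$. Regularity follows from (10) and $D(x_n,z)\le D(z,x_n)/\alpha$.

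If $\sigma_\phi>0$, regularity follows from (7) and the definition of $\sigma_\phi$. In finite dimensions it follows from (5), the strict convexity of $\phi^*$ and the continuity of $\nabla\phi^*$. ∎

### B.3 Proof of Theorem 3.1 (Bregman–Fejér inequality and convergence)

Write $D_n=D(z,G_n)$ and $\xi_n=\nabla\phi(G_n)$. The steps are measurable, because they solve strictly monotone scalar equations with Borel data.

**(i)** Let $\mathcal Y_n=\mathcal X_n\vee\sigma(u_n^*,\eta_n)$. For a fixed cut, $\Gamma_c(t_c(\cdot))$ is $\mu_n$-integrable and has nonnegative integral. For (N) this also holds when $H_n$ misses $\mathcal U$, as shown in B.5(i). Integrating (8) in $\lambda_n$ gives
$$E[D_{n+1}\mid\mathcal Y_n]+\gamma_n=D_n+E[W_n(z)\mid\mathcal Y_n].$$
Both terms on the left are nonnegative, so they are integrable by induction. Conditioning on $\mathcal X_n$ proves (i).

**(ii)** For each fixed $z$, the Robbins–Siegmund theorem shows that $D_n$ converges and $\sum_nE[\gamma_n\mid\mathcal X_n]<\infty$ a.s. By (6), $(\xi_n)$ is a.s. bounded. By (5),
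$$|D(z,G_n)-D(z',G_n)|\le|\phi(z)-\phi(z')|+\|z-z'\|\sup_k\|\xi_k\|_* .$$
So convergence on a countable dense subset of $Z$ extends to all of $Z$.

**(iii)** Regularity gives (a). If a subsequence tends strongly to $z\in Z$, then $D(z,G_n)\to0$ along it. By (ii), this holds along the whole sequence, and regularity gives (b).

For (c), the singleton case is immediate. Otherwise let $z,z'\in Z$ be weak cluster points. By (ii) and (5), $\langle z-z',\xi_n\rangle$ converges. Weak sequential continuity gives $\langle z-z',\nabla\phi(z)-\nabla\phi(z')\rangle=0$, so $z=z'$.

**(iv)** Put $v_n=t_nu_n^*=\xi_n-\xi_{n+1}$. Theorem 3.3(i) gives $E\gamma_n\ge\frac{1-\theta}{2\theta\sigma_\phi}E\|v_n\|_*^2$. Summing (i) yields $V:=\sum_nE\|v_n\|_*^2<\infty$. By (5) and (7),
$$D_{n+1}\le D_n+\langle z-G_n,v_n\rangle+\frac{\|v_n\|_*^2}{2\sigma_\phi}.$$
The middle term is at most $W_n(z)$, so its conditional mean is at most $Y_n(z)$. Its martingale part is $\langle z-G_n,\tilde v_n\rangle$, where $\tilde v_n=v_n-E[v_n\mid\mathcal X_n]$ and $\sum_nE\|\tilde v_n\|_*^2\le4V$.

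Let $S_N=\max_{n\le N}D_n$, which is integrable. Since $\|z-G_n\|^2\le2D_n/\sigma_\phi$, the Davis and Cauchy–Schwarz inequalities give
$$ES_N\le ED_0+\sum_nEY_n(z)+\frac V{2\sigma_\phi}+C\Big(\frac{V\,ES_N}{\sigma_\phi}\Big)^{1/2}$$
with an absolute constant $C$. Hence $\sup_NES_N<\infty$. It follows that $\sup_n\|G_n-z\|^2$ is integrable, and dominated convergence gives the last claim. ∎

### B.4 Proof of Theorem 3.2 (Necessity)

Part (i) follows from Theorem 3.3. Indeed $\sigma_\Phi=\sigma_\phi$, the criterion for (C) does not involve the kernel, and (2) is additive over direct sums.

For (ii), we use a bad cut repeatedly and store the resulting increase of the Bregman distance in the second coordinate.

**Reduction to a plane.** Let $\operatorname{supp}\mu\subset[0,\Lambda]$, and let $c=(x,u,\eta)$ satisfy $\gamma_\mu(c)=-3h<0$. Put $\bar x=\Pi_Hx$, $\zeta=\nabla\phi(\bar x)$, $T=T_c$ and $z=(\bar x,\bar x)$.

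We use only dual points $(\zeta+a_1u,\zeta+a_2u)$ with $a\in\mathbb R^2$. At such a point, $D_\Phi(z,\cdot)$ equals
$$F(a)=f(a_1)+f(a_2),\qquad f(s)=D^*(\zeta+su,\zeta).$$
The function $F$ is $C^1$, strictly convex and coercive, with minimum $F(0)=0$.

The half-space with normal $(e_1u,e_2u)$ and residual $r>0$ contains $z$ exactly when $r\le e\cdot\nabla F(a)$. It moves $a$ to $a-te$, with gain $\Gamma(t)=tr-D_F(a-te,a)$.

For every rule, $t$ is continuous in $(a,r,\lambda)$, including at $\lambda=0$, and it is positive for $\lambda>0$. For fixed $e$, we also have $t\to0$ as $r\to0$, uniformly for $a$ in a compact set and $\lambda\le\Lambda$. This is clear for (N). For the other rules, fix $\delta>0$. Then $\Gamma(\delta)\le\delta r-k$ for a uniform $k>0$. So for small $r$ the maximizer is below $\delta$, the maximum is at most $r\delta$, and $\Gamma(\delta)<-\Lambda^2r\delta$. The step is therefore at most $\Lambda\delta$ for (P) and at most $\delta$ for (C).

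**Steering.** We claim that if $F(a)>F(b)>0$, then any neighborhood of $b$ can be reached from $a$ in a.s. finitely many steps, using half-spaces that contain $z$.

Since $a\cdot\nabla F(a)>0$ for $a\ne0$, the value of $F$ and the polar angle are $C^1$ coordinates on $\mathbb R^2\setminus\{0\}$. Hence there is a $C^1$ path from $a$ to $b$ along which $F$ has negative derivative. Take a fine inscribed polygon $a=a^0,\dots,a^N=b$, and put $e^j=a^j-a^{j+1}$. Then $e^j\cdot\nabla F\ge r_0>0$ on the closed $\rho$-neighborhood of the $j$th edge, for some $r_0$ and all sufficiently small $\rho$.

Choose $\delta$ with $\delta\sum_j|e^j|<\rho/2$. Choose $r\le r_0$ so that all steps in these neighborhoods are at most $\delta$. In stage $j$, use the direction $e^j$ and the residual $r$ until the steps of that stage sum to at least 1.

The accumulated overshoot is below $\rho/2$. The run therefore stays in these neighborhoods and ends within $\rho$ of $b$. Each stage ends a.s., because the steps are bounded below whenever $\lambda_n$ exceeds a fixed positive number.

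The same strategy works from every start within $\rho/2$ of $a$. Countably many strategies therefore suffice below, and they can be selected measurably.

**Repeating the bad cut.** At a state with $a_1>0$, apply the half-space $H\times X$. Its boundary contains $z$. By (8), $F$ changes by minus the gain, which is a continuous function of $(a_1,\lambda)$. At $a_1=T$ this change is $g(\lambda)=-\Gamma_c(t_c(\lambda))$, which is bounded and has mean $3h$. Choose an open interval $I\subset(0,\infty)$ containing $T$ on which the change is at least $g(\lambda)-h$ for all $\lambda\le\Lambda$.

From a state of level $\ell=F(a)>f(T)+h$, steer into $\{a_1\in I,\ F>\ell-h\}$. This set is a neighborhood of a point $(T,b_2)$ of level $\ell-h/2$. Then apply $H\times X$ once. Repeat this cycle, and stop moving if a cycle would start at level at most $f(T)+h$.

The relaxations $\lambda^{(j)}$ used with $H\times X$ are i.i.d. with law $\mu$, since each is drawn after the decision to use that half-space. After $k$ cycles the level is at least
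$$\ell_0+\sum_{j\le k}\big(g(\lambda^{(j)})-2h\big).$$
This random walk has drift $h>0$, so it tends to $\infty$ and its infimum is a.s. finite. For a large initial level $\ell_0$, it stays above $f(T)+h$ with probability at least $1-\varepsilon$. ∎

### B.5 Proof of Theorem 3.3 (Exact criteria)

**(i)** If $\sigma_\phi>0$, then (7) gives
$$\Gamma_c(t_c(\lambda))\ge\Big(\lambda-\frac{\lambda^2}{2\sigma_\phi}\Big)\frac{r^2}{\|u\|_*^2},$$
whether or not $H$ meets $\mathcal U$. This proves sufficiency and the stated bound.

Conversely, let $\mu$ be admissible. Fix $\xi$ and a unit vector $u$, and put $g(s)=\phi^*(\xi-su)$ and $x_s=\nabla\phi^*(\xi-su)$. Let $s$ lie in a compact interval $J$, and let $0<r<\min_{s'\in J}(g'(s'+1)-g'(s'))$. The half-space with normal $u$ and residual $r$ at $x_s$ contains $x_{s+1}$, so it defines a cut. Admissibility gives
$$E\big[g(s+\lambda r)-g(s)-\lambda rg'(s)\big]\le r^2E\lambda .$$
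For small $r$, the same inequality holds for the convolution $g_\epsilon$ of $g$ with a compactly supported mollifier. Dividing by $r^2$ and applying Fatou's lemma gives $g_\epsilon''\,E\lambda^2\le2E\lambda$.

Since $g$ is strictly convex, $E\lambda^2<\infty$. Moreover $g'$ is Lipschitz with constant $2E\lambda/E\lambda^2$. By (7), $\sigma_\phi\ge E\lambda^2/(2E\lambda)$.

On $\ell^p$, take a closed ball $B(x,\rho)\subset\mathcal U$ on which $\phi$ is bounded. Let $(e_k)$ be the unit vector basis. Adding one term at a time gives
$$E\phi\Big(x+\rho n^{-1/p}\sum_{k\le n}\epsilon_ke_k\Big)-\phi(x)\ge\tfrac12\sigma_\phi\rho^2n^{1-2/p}.$$
For $p>2$ this forces $\sigma_\phi=0$.

**(ii)** The step is well defined by Lemma A.1, and the formula for $\gamma_\mu$ follows from its definition.

**(iii)** Put $v=-T_cu$ and $\psi(s)=D^*(\xi+sv,\xi)$. Since $\langle x_{T_c},u\rangle=\eta$,
$$\Gamma_c(\lambda T_c)=\phi^*(\xi)-\phi^*(\xi+\lambda v)+\lambda\langle\nabla\phi^*(\xi+v),v\rangle=\lambda\psi'(1)-\psi(\lambda). \tag{11}$$
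Every pair $(\xi,v)$ with $v\ne0$ arises in this way, by taking $u=-v$ and $\eta=\langle\nabla\phi^*(\xi+v),u\rangle$. This proves (iii).

**(iv)** If $\alpha_\phi>0$, then (9) and (11) give $\gamma_\mu(c)\ge\kappa(\mu)\psi'(1)$. Since $\psi'(1)\ge\Theta_c$, the claim about (3) follows. We have $\kappa(\delta_1)=\alpha/(1+\alpha)>0$, and $\kappa$ remains positive when $\delta_1$ is mixed with a small multiple of an exponential law. Thus (c) implies (b), and (b) clearly implies (a).

Assume (a), and choose $h>0$ with $P(\lambda\ge1+2h)>0$. By (11) and convexity, there is a constant $C$, independent of $(\xi,v)$, such that
$$h\,\psi'(1+h)\le\psi(1+2h)\le C\psi'(1).$$
Replacing $v$ by $sv$ gives $\psi'((1+h)s)\le(C/h)\psi'(s)$ for all $s>0$. Iterating yields $\psi'(1)\le C'\psi'(1/2)\le2C'\psi(1)$. Therefore
$$D^*(\xi,\xi+v)\le\psi'(1)\le2C'D^*(\xi+v,\xi),$$
which is (c).

**(v)** If $\alpha_\phi=1$, then $\kappa(\mu)=\frac12E[\lambda(2-\lambda)]$. Conversely, suppose the constant 2 is admissible. Then (2) gives
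$$\phi^*(\zeta+v)-\phi^*(\zeta-v)\le2\langle\nabla\phi^*(\zeta),v\rangle .$$
Replacing $v$ by $-v$ shows that equality holds. So every restriction $g$ of $\phi^*$ to a line satisfies $g(s+h)-g(s-h)=2hg'(s)$. This identity makes $g$ smooth, and three differentiations in $h$ give $g'''=0$. Hence $D^*$ is symmetric. ∎

### B.6 Proof of Theorem 3.4(i) (Superreflexivity is necessary)

Take a ball $B\subset\mathcal U$ on which $\phi$ and $\nabla\phi$ are bounded. By (10),
$$\tfrac12\big(\phi(x+h)+\phi(x-h)\big)-\phi(x)\ge\delta_R(\|h\|)\qquad(x\in B).$$
A dyadic martingale in $B$ whose increments all have norm at least $\varepsilon$ therefore has length at most $\operatorname{osc}_B\phi/\delta_R(\varepsilon)$. Thus $X$ fails the finite tree property. By James's theorem [20], this is equivalent to superreflexivity. ∎

### B.7 Proof of Theorem 3.4(ii) (UMD spaces)

Put $a=1/(6\beta^3)$, $K=2(14\beta C_q)^q$ and $\rho(x)=1+\|x\|$. We first prove an inequality for flows on finite sets, and then obtain the kernel by separation.

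**Step 1: a flow inequality.** Let $S\subset X$ be finite. Let $w:S\times S\to[0,\infty)$ be *balanced*, meaning that $\sum_yw(x,y)=\sum_yw(y,x)$ for every $x$. Set
$$e(x)=\sum_y\big(w(x,y)-a\,w(y,x)\big)(y-x).$$
We claim that
$$\sum_{x,y}w(x,y)\|y-x\|^q\le K\sum_x\rho(x)^{q-1}\|e(x)\|. \tag{12}$$

*Adding a boundary.* Regard each $x\in S$ as a vertex with position $f(x)=x$. Attach boundary vertices to $x$, each joined only to $x$, with equal weights in both directions:

- one vertex at position $x$, with weight $\varepsilon>0$;
- if $e(x)\ne0$, one vertex at position $x-\rho(x)e(x)/\|e(x)\|$, with weight $\omega(x)=\|e(x)\|/((1-a)\rho(x))$.

Put $\omega(x)=0$ if $e(x)=0$. The enlarged weights are balanced. For $x\in S$, let $\pi(x)=\sum_yw(x,y)$ and
$$b(x)=\sum_y\frac{w(x,y)}{\pi(x)}(f(y)-x),\qquad b^*(x)=\sum_y\frac{w(y,x)}{\pi(x)}(f(y)-x),$$
where the sums now include boundary vertices. The second boundary vertex cancels $e(x)$, so
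$$b=a\,b^*\quad\text{on }S. \tag{13}$$

*An excursion.* Let $m=\sum_{x\in S}(\omega(x)+\varepsilon)$. Choose a boundary vertex $V_0$ with probability equal to its weight divided by $m$, and let $V_1$ be its neighbor. Continue with transition probabilities $w(x,y)/\pi(x)$ until the first return to the boundary, at time $\tau$. This time has exponential tails, so all the sums below converge in $L^q$.

A path $(v_0,\dots,v_n)$ has probability
$$\frac1m\prod_{k=1}^nw(v_{k-1},v_k)\Big/\prod_{k=1}^{n-1}\pi(v_k).$$
Hence the reversed path $(V_{\tau-k})$ is the excursion for the transposed weights, and its drift is $b^*$.

The expected number of visits to $x\in S$ is $\pi(x)/m$. Indeed, by balance this vector solves the linear system for expected visits. The solution is unique because the transition matrix on $S$ is strictly substochastic. So each edge $(x,y)$ is crossed $w(x,y)/m$ times on average.

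Put $\Delta_k=f(V_k)-f(V_{k-1})$ and
$$R=\Big\|\sum_{k=1}^\tau\epsilon_k\Delta_k\Big\|_q<\infty,\qquad Q=\|\rho(V_1)\|_{q}=\|\rho(V_{\tau-1})\|_{q}.$$
The value of $R$ is the same for the reversed path, because the signs are symmetric and exchangeable given the path. Also $mQ^q=\sum_x(\omega(x)+\varepsilon)\rho(x)^q$ and $\|\Delta_1\|_q\le Q$.

*Forward and backward martingales.* Define
$$M=\sum_{0<k<\tau}\big(\Delta_{k+1}-b(V_k)\big),\qquad M^*=\sum_{0<k<\tau}\big(-\Delta_k-b^*(V_k)\big).$$
These are sums of martingale differences for the forward and the reversed excursion, respectively. By (13), the drifts cancel:
$$M-aM^*=f(V_\tau)-f(V_1)+a\big(f(V_{\tau-1})-f(V_0)\big).$$
A boundary vertex attached to $x$ has a position of norm at most $2\rho(x)$. Hence $\|M-aM^*\|_q\le6Q$.

Omitting a term does not increase the norm of a Rademacher sum. For the reversed excursion, the Stein–Bourgain and UMD inequalities therefore give
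$$B:=\Big\|\sum_{0<k<\tau}\epsilon_kb^*(V_k)\Big\|_q\le\beta R,\qquad\|M^*\|_q\le\beta(R+B)\le2\beta^2R.$$
For the forward excursion, the UMD inequality and (13) give
$$R\le Q+\beta\|M\|_q+aB\le Q+\beta(6Q+2a\beta^2R)+a\beta R\le7\beta Q+\tfrac12R.$$
Thus $R\le14\beta Q$. By cotype,
$$\sum_{x,y\in S}w(x,y)\|y-x\|^q\le m\,E\sum_{k\le\tau}\|\Delta_k\|^q\le(14\beta C_q)^q\sum_x(\omega(x)+\varepsilon)\rho(x)^q .$$
Letting $\varepsilon\to0$ and using $1/(1-a)\le2$ proves (12).

**Step 2: separation.** We seek $c_x\in\mathbb R$ and $\xi_x\in X^*$, with $\|\xi_x\|_*\le K\rho(x)^{q-1}$, such that for all $x,y$,
$$L_{xy}:=(1+a)(c_y-c_x)-\langle y-x,\xi_x+a\xi_y\rangle\ge\|y-x\|^q. \tag{14}$$

First restrict $x,y$ to a finite set $S$. The arrays $(L_{xy}-s_{xy})$ with $s_{xy}\ge0$ form a convex subset of $\mathbb R^{S\times S}$. It is closed, being the sum of a compact set and a polyhedral cone.

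If (14) has no solution on $S$, some linear functional $w$ strictly separates $(\|y-x\|^q)$ from this set. The slack variables force $w\ge0$, and the free variables $c_x$ force $w$ to be balanced. For such $w$,
$$\sum_{x,y}w(x,y)L_{xy}=-\sum_x\langle e(x),\xi_x\rangle .$$
The supremum of this expression over the allowed $\xi_x$ is the right side of (12). Strict separation therefore contradicts (12), and (14) is solvable on $S$.

Now include $0$ in $S$ and normalize $c_0=0$. The inequalities for $(0,x)$ and $(x,0)$ bound $|c_x|$ in terms of $x$ alone. Balls of $X^*$ are weakly compact, and the constraints are weakly closed. Tychonoff's theorem gives a solution of (14) on all of $X$.

**Step 3: the kernel.** Put $\phi(x)=c_x$ and $d(y,x)=c_y-c_x-\langle y-x,\xi_x\rangle$. Then (14) reads
$$d(y,x)-a\,d(x,y)\ge\|y-x\|^q .$$
Adding $a$ times the same inequality with $x$ and $y$ exchanged gives $d(y,x)\ge\|y-x\|^q$.

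So $\phi$ is a finite supremum of continuous affine functions, and hence convex and continuous. It is strictly convex and supercoercive, and $\xi_x\in\partial\phi(x)$.

Fix $x$ and $h$, and let $g(t)=\phi(x+th)$. As $t\downarrow0$, the numbers $\langle h,\xi_{x+th}\rangle\in\partial g(t)$ tend to $g'_+(0)$. Thus
$$d(x,x+th)=g(0)-g(t)+t\langle h,\xi_{x+th}\rangle=o(t).$$
It follows that $0\le d(x+th,x)\le d(x,x+th)/a=o(t)$. Hence $\phi$ is Gâteaux differentiable with $\nabla\phi(x)=\xi_x$.

By supercoercivity and reflexivity, $\nabla\phi$ is onto and its inverse is locally bounded. So $\phi$ is a kernel, $D=d$ and $\alpha_\phi\ge a$. ∎

### B.8 Proof of Theorem 3.4(iii) (Banach lattices)

Necessity is part (i). For sufficiency we use three facts from [19, §§1.b, 1.d, 1.f].

- A superreflexive lattice has an equivalent lattice norm for which $X$ and $X^*$ are $p$-convex with constant one, for some $p\in(1,2]$.
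- Such a norm is uniformly convex and uniformly smooth.
- A separable reflexive lattice is a Köthe function space, with duality given by integration.

Thus $\phi=\frac12\|\cdot\|^2$ is a kernel, and it remains to prove the quantitative bound.

Let $\xi=\nabla\phi(x)$ and $\zeta=\nabla\phi(y)$. Uniqueness of norming functionals in $X$ and $X^*$ gives $\operatorname{sgn}\xi=\operatorname{sgn}x$ and $\nabla\phi(|x|)=|\xi|$, and likewise for $y$. With the convention $0/0=0$, define the functions
$$A=\frac{|\xi|(x-y)^2}{|x|+|y|},\qquad B=\frac{|y|(\xi-\zeta)^2}{|\xi|+|\zeta|}.$$

**Lower bounds.** For $0<t<1$, put $x_t=\operatorname{sgn}(x)\big((1-t)|x|^p+t|y|^p\big)^{1/p}$. By $p$-convexity and $p\le2$, we have $\phi(x_t)\le(1-t)\phi(x)+t\phi(y)$. Therefore
$$\phi(y)-\phi(x)\ge\frac{\langle x_t-x,\xi\rangle}{t}=\int|\xi|\,\frac{|x_t|-|x|}t .$$
The integrand is at least $-x\xi$. With $w=y/x$, Fatou's lemma gives
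$$D(y,x)\ge\int_{x\ne0}x\xi\,\Big(\frac{|w|^p-1}p-(w-1)\Big).$$
The function in parentheses vanishes at 1 together with its derivative. Between 1 and $w$, its second derivative is at least $(p-1)/(1+|w|)$. Hence $D(y,x)\ge\frac{p-1}2\int A$.

The same argument in $X^*$, applied to $D^*(\xi,\zeta)=D(y,x)$, gives $D(y,x)\ge\frac{p-1}2\int B$.

**A pointwise inequality.** Let $s=(x-y)(\xi-\zeta)$ and $s_0=(|x|-|y|)(|\xi|-|\zeta|)$. We claim that $s+s_0\le6(A+B)$.

Where $xy\le0$, we have $s+s_0=2|x\xi|+2|y\zeta|\le2(A+B)$.

Where $xy>0$, we may assume that all four numbers are positive, so that $s=s_0$. We may also assume $s>0$. The substitution $(x,y,\xi,\zeta)\mapsto(\zeta,\xi,y,x)$ preserves $s$ and exchanges $A$ and $B$, so we may take $x>y$ and $\xi>\zeta$. If $y\le x/2$, then $A\ge\xi(x-y)/3\ge s/3$. If $y>x/2$, then $AB\ge s^2/6$. In both cases $s\le3(A+B)$, which proves the claim.

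**Conclusion.** Monotonicity of $\nabla\phi$ at $|x|$ and $|y|$ gives $\int s_0\ge0$. Therefore
$$D(x,y)\le\int s\le6\int(A+B)\le\frac{24}{p-1}\,D(y,x).\qquad∎$$

### B.9 Proof of Theorem 4.1 (Super-relaxed random projections)

Let $\mathcal X_n$ be generated by $(k_j,\lambda_j)_{j<n}$. Put $y_n=\Pi_{C_{k_n}}G_n$, $u_n^*=\nabla\phi(G_n)-\nabla\phi(y_n)$ and $\eta_n=\langle y_n,u_n^*\rangle$. The optimality condition for $y_n$ gives $C_{k_n}\subset H_n$.

If $y_n\ne G_n$, this cut has $T=1$ and $\Theta=D(y_n,G_n)$. So the iteration is Algorithm 1 with rule (P) and $Y_n=0$.

By Theorems 3.1 and 3.3(iv), the sequences $(G_n)$ and $(\nabla\phi(G_n))$ are a.s. bounded, and
$$\sum_n\sum_kP(k_0=k)\,D(\Pi_{C_k}G_n,G_n)<\infty\quad\text{a.s.}$$
By (10), $\|\Pi_{C_k}G_n-G_n\|\to0$ for every $k$. Each $C_k$ is weakly closed, so all weak cluster points lie in $Z$.

For $\|\cdot\|_p^p/p$ on $\ell^p$, we have $\alpha_\phi>0$ by [12]. The gradient acts coordinatewise and preserves boundedness, so it is weakly sequentially continuous. Theorem 3.1(iii)(c) applies. ∎

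### B.10 Proof of Theorem 5.1 (Scalar criterion)

Here $\phi^*=\|\cdot\|_*^q/q$. Taking $\xi=sv$ in (2) gives (4).

Conversely, in an $L^q$ space, apply (4) with $s=\xi/v$ wherever $v\ne0$. Multiplying by $|v|^q/q$ and integrating gives (2).

Inequality (2) depends only on the norm restricted to the real span of $\xi$ and $v$. Every two-dimensional real subspace of $S_q$ is isometric to a subspace of an $L^q$ space [21, Corollary 1.5]. So (4) implies (2) for the Schatten classes as well.

If (4) holds, Theorem 3.1(ii) bounds $\|\nabla\phi(G_n)\|_*=\|G_n\|^{p-1}$ almost surely.

Suppose that a law with bounded support violates (4), and let $X$ be $\ell^p$ or $L^p[0,1]$. A linear isomorphism from $X\oplus X$ onto $X$ carries $\Phi$ to $\phi$, and rule (P) depends only on the kernel. Theorem 3.2 therefore gives a run in $X$ for which $D(z,G_n)$, and hence $\|G_n\|$, is unbounded with positive probability. ∎
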